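\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\fn{{\mathfrak n}}
\def\mQ{{\mathcal Q}}
\def\re{{\mathrm{re}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Real solutions and the degree bound of Lasserre's relaxation]
{The Number of Real Solutions and the Sharp Degree Bound of Lasserre's Relaxation over a Finite Variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $g_1,\ldots,g_n$ be polynomials in $n$ variables without common zero at infinity. Hua and Qu proved that Lasserre's hierarchy over their zero set is exact at order $\fn=\sum_i(\deg g_i-1)$. We ask how the order depends on the number $r$ of real solutions. It turns out that nonreal solutions lower it, down to $\lceil\fn/2\rceil$. For generic systems we determine the worst-case order for all degrees and all $r$. In particular, $\lceil\fn/2\rceil$ suffices with high probability for a random system. For arbitrary systems we use the recently proved Eisenbud--Green--Harris conjecture to find how many real solutions are needed for a given order to fail. The answer is exact when the degrees have the same parity, and is within two otherwise. For $n$ quadrics the worst-case order is $\max(\lceil n/2\rceil,\lfloor\log_2(r+2)\rfloor)$. All lower bounds hold for linear objective functions.
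\end{abstract}
\maketitle

\section{Introduction}

The moment--sum-of-squares (SOS) hierarchy of Lasserre~\cite{Las} becomes exact after finitely many steps when the equality constraints define a finite complex variety. The known effective bounds on the number of steps come from interpolation on all the complex points, although the optimization problem involves only the real ones. This paper asks whether the nonreal points make the hierarchy slower or faster, and by how much.

\subsection{Background}
We follow the notation of Hua and Qu~\cite{HQ}. Let $\R[x]=\R[x_1,\ldots,x_n]$ and $k\ge n$, and consider
\begin{equation}\label{eq:pop}
f_*:=\inf\{f(x):x\in\R^n,\ g_1(x)=\cdots=g_k(x)=0,\ h_1(x),\ldots,h_m(x)\ge0\}.
\end{equation}
An infeasible problem has $f_*=+\infty$. Put $h_0=1$. Let $\mQ$ be the cone of polynomials
\begin{equation}\label{eq:rep}
\sum_{i=1}^k\lambda_ig_i+\sum_{j=0}^m\sigma_jh_j,\qquad \lambda_i\in\R[x],\quad \sigma_j\text{ SOS},
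\end{equation}
and let $\mQ_D$ consist of those having such an expression with all summands of degree at most $D$. The SOS and moment relaxations of order $d$ have the values
\begin{align*}
f_d^{sos}&:=\sup\{c:f-c\in\mQ_{2d}\},\\
f_d^{mom}&:=\inf\{\Lambda(f):\Lambda\text{ linear},\ \Lambda\ge0\text{ on }\mQ_{2d},\ \Lambda(1)=1\},
\end{align*}
and $f_d^{sos}\le f_d^{mom}\le f_*$. Write $d_g=\max_{i>n}\deg g_i$ (zero if $k=n$) and $d_h=\max_{j\geq 0}\deg h_j$.

\begin{definition}
An integer $d\ge1$ is a \emph{degree bound} for $g=(g_1,\ldots,g_n)$ if, for every choice of the remaining constraints, every $p\in\mQ$ belongs to $\mQ_D$ with
\[
D=\max(\deg p,\ d+d_g,\ 2d+d_h).
\]
\end{definition}

Polynomials that are positive on the feasible set belong to $\mQ$ when the complex variety is finite. So a degree bound $d$ makes both relaxations equal to $f_*$ from the order $\lceil\max(\deg f,d+d_g,2d+d_h)/2\rceil$ on. By~\cite[Corollary 1]{HQ}, the SOS value is attained if the optimal solutions are nonsingular. When $k=n$, $m=0$ and $\deg f\le2d$, this order is $d$ itself.

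\subsection{Related work}
Finite convergence was proved by Laurent~\cite{Lau07} for finite complex varieties and by Nie~\cite{Nie} for finite real varieties. Hua and Qu~\cite[Theorem 6]{HQ} showed that $\fn=\sum_{i\le n}(\deg g_i-1)$ is a degree bound when $g$ has no solution at infinity. Baldi, Krick and Mourrain~\cite{BKM} replaced $\fn$ by the regularity of the ideal, which equals $\fn$ when $k=n$. The recent bound of Huang~\cite{Huang} covers infinite feasible sets, but depends on the conditioning of the instance. On the Boolean cube the order $n$ may be needed~\cite{KLM}, while about $n/2$ suffices for objective functions of low degree~\cite{FSP,STKI}.

Our upper bounds count the positive eigenvalues of a moment matrix. This method was developed by Blekherman and his collaborators~\cite{Ble,BGP,BSV,BSSV}, mainly to bound the degrees of SOS multipliers. Two of their results are especially close. Blekherman, Smith and Velasco~\cite[Proposition 3.2(i)]{BSV} exclude positive definite moment matrices beyond the middle of the Hilbert function, on point sets in uniform position without real points. This is essentially the case $r=0$ of Theorem~\ref{thm:gen}(a) below. Blekherman, Gouveia and Pfeiffer~\cite[Theorem 2.4]{BGP} combine the count with Cayley--Bacharach duality, as we do in Proposition~\ref{prop:rad}.

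The numbers $\pi(d)$ below also occur in the Petrovskii--Oleinik inequalities for the index of a polynomial vector field, whose sharpness is due to Khovanskii~\cite{Kho}. The first step of our construction, Lemma~\ref{l:grid}, is modelled on his examples. On the Boolean cube it recovers the knapsack functional of Grigoriev~\cite{Gri} and Laurent~\cite{Lau03}. An index counts real solutions with signs. Our lower bounds require systems whose total number of real solutions is that small, and constructing them is the main work of the paper.

\subsection{Contribution}
Let $p^\infty$ denote the homogeneous part of highest degree of $p$. We work under the hypothesis of~\cite{HQ}.

\begin{ass}\label{ass}
The only common zero of $g_1^\infty,\ldots,g_n^\infty$ in $\CC^n$ is the origin.
\end{ass}

A \emph{system} is a tuple $g=(g_1,\ldots,g_n)$ of real polynomials satisfying Assumption~\ref{ass}. Put $\delta_i=\deg g_i$. Linear equations can be eliminated, so we state the results for fixed degrees $\delta_1\ge\cdots\ge\delta_n\ge2$. A system has $N=\delta_1\cdots\delta_n$ complex solutions, and $r(g)$ denotes the number of real ones. Both are counted with multiplicity, so $r(g)\equiv N\pmod2$. Define
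\begin{gather*}
B:=\{a\in\ZZ^n:0\le a_i<\delta_i\},\qquad |a|:=a_1+\cdots+a_n,\\
H(d):=\#\{a\in B:|a|\le d\},\qquad \pi(d):=2H(d)-N,\\
\pi_+(d):=\max(\pi(d),\,N\bmod2).
\end{gather*}
By the symmetry of $B$, we have $\pi(d)\le0$ if $2d<\fn$. If $2d\ge\fn-1$, then $\pi(d)$ is the number of $a\in B$ with $\fn-d\le|a|\le d$.

\begin{definition}\label{def:fail}
A system $g$ \emph{fails at order $d$} if there are a polynomial $f$ of degree at most one, positive at all real solutions, and a linear form $\Lambda$ on $\R[x]/\langle g\rangle$ such that $\Lambda(1)=1$, $\Lambda(f)<0$, and $\Lambda(q^2)\ge0$ whenever $\deg q\le d$.
\end{definition}

In that case $f_d^{mom}<0<f_*$ for the problem with $k=n$ and $m=0$, so $d$ is not a degree bound.

\begin{theorem}\label{thm:gen}
Let $1\le d<\fn$.
\begin{enumerate}
\item[(a)] For all systems $g$ outside a proper algebraic subset, if $r(g)<\pi(d)$, then $d$ is a degree bound.
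\item[(b)] There is a nonempty Euclidean open set of systems that satisfy $r(g)\le\pi_+(d)$ and fail at order $d$.
\end{enumerate}
\end{theorem}

Hence the worst-case order for generic systems with at most $r$ real solutions is the least $d$ with $\pi(d)>r$, or $\fn$ if this is smaller. The full bound $\fn$ is needed only if at most two solutions are nonreal.

Special systems can be harder. For $\fn/2\le d<\fn$, let $\kappa$ be the least index with $\sum_{i\le\kappa}(\delta_i-1)>d$. Put $b=d+2-\sum_{i<\kappa}(\delta_i-1)$, so that $2\le b\le\delta_\kappa$, and define
\begin{equation}\label{eq:rho}
\rho(d):=\begin{cases}
b\,\delta_1\cdots\delta_{\kappa-1}-2&\text{if }d\ge\delta_\kappa,\\
2d+2-\delta_1&\text{if }d<\delta_\kappa.
\end{cases}
\end{equation}
The second case is exceptional. If $\kappa\ge2$, then $d\ge\sum_{i<\kappa}(\delta_i-1)$. Together with $\fn\le2d$, this shows that
\begin{equation}\label{eq:exc}
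d<\delta_\kappa\quad\Longleftrightarrow\quad \kappa=1,\ \text{ or }\ n=2\text{ and }\delta_1=\delta_2=d+1.
\end{equation}

\begin{theorem}\label{thm:all}
Let $\fn/2\le d<\fn$.
\begin{enumerate}
\item[(a)] For every system $g$, if $r(g)<\rho(d)$, then $d$ is a degree bound.
\item[(b)] Some system with $r(g)\le\rho(d)+2$ fails at order $d$. If all $\delta_i$ have the same parity, one can take $r(g)\le\rho(d)+1$.
\end{enumerate}
\end{theorem}

Since the parity of $r(g)$ is fixed, the last statement leaves no gap between (a) and (b). As $\rho(d)\ge1$, every system without real solutions has an SOS refutation of degree $2\lceil\fn/2\rceil$. This is optimal by Theorem~\ref{thm:gen}(b). For quadrics, \eqref{eq:rho} reads $\rho(d)=2^{d+1}-2$. The two theorems and the bound of~\cite{HQ} then give a closed formula.

\begin{corollary}\label{cor:quad}
Let $n\ge2$ and $0\le r\le2^n$. The least integer that is a degree bound for all systems of $n$ quadrics with $r(g)\le r$ is
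\[
\max\bigl(\lceil n/2\rceil,\ \lfloor\log_2(r+2)\rfloor\bigr).
\]
At every smaller positive order, one of these systems fails.
\end{corollary}

Theorem~\ref{thm:all}(a) relies on the Eisenbud--Green--Harris conjecture~\cite{EGH}, whose proof is in the recent preprint~\cite{OAI}. So do the upper bound in Corollary~\ref{cor:quad} and Corollary~\ref{cor:grad}. No other result in this paper depends on that preprint.

\subsection{Organization}
Section~\ref{sec:pre} collects the results that we quote. Section~\ref{sec:sos} reduces the degree bound to an inequality for Hilbert functions, which is verified in Section~\ref{sec:bound}. Section~\ref{sec:sharp} proves sharpness. Section~\ref{sec:app} treats random systems and gradient ideals, and Section~\ref{sec:con} concludes. A counting lemma and the main construction are deferred to the appendices.

\section{Notations and preliminaries}\label{sec:pre}

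For a system $g$, let $A=\R[x]/\langle g_1,\ldots,g_n\rangle$. For any quotient $R$ of $\R[x]$, let $R_d$ be the image of the polynomials of degree at most $d$, with $R_d=0$ for $d<0$. The following standard facts hold for all degrees $\delta_i\ge1$. See~\cite[Section 2 and Appendix C]{HQ} and~\cite{EGH} for the first two.

\begin{enumerate}
\item[(F1)] The system is an H-basis: each $p\in\langle g\rangle$ equals $\sum\lambda_ig_i$ with $\deg(\lambda_ig_i)\le\deg p$. Moreover $\dim A_d=H(d)$.
\item[(F2)] The global residue $\operatorname{res}\in A^*$ vanishes on $A_{\fn-1}$, and the pairing $\operatorname{res}(pq)$ is nondegenerate. Hence $A_d^\perp=A_{\fn-1-d}$, and $A_{\fn-1}$ contains no nonzero ideal.
\item[(F3)] A monomial basis of $\R[x]/\langle g_1^\infty,\ldots,g_n^\infty\rangle$ is a basis of $A$ compatible with the $A_d$, for $g$ and for all nearby systems. The multiplication table in this basis and the multiset of solutions vary continuously. In particular, the sets $\{g:r(g)\le r\}$ are open.
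\end{enumerate}

We also need two theorems on Hilbert functions. The first is Harris's uniform position theorem~\cite[Chapter III, \S1]{ACGH}, applied to the projective curve defined by $g_1,\ldots,g_{n-1}$ and embedded by the forms of degree $\delta_n$.

\begin{theorem}\label{thm:up}
Outside a proper algebraic subset, a system has $N$ distinct solutions, and every set $Z$ of solutions imposes $\min(\#Z,H(d))$ independent conditions on polynomials of degree at most $d$, for every $d$.
\end{theorem}

A \emph{down-set} is a subset of $B$ closed under decreasing coordinates. Write $a\prec a'$ if $a_i<a_i'$ at the last index $i$ where $a$ and $a'$ differ. Call $Z\subset B$ \emph{compressed} if $a'\in Z$, $a\in B$, $|a|=|a'|$ and $a\prec a'$ imply $a\in Z$. The second theorem is the lex-plus-powers form of the Eisenbud--Green--Harris conjecture, stated in terms of standard monomials.

\begin{theorem}[{\cite[Section 1]{OAI}}]\label{thm:egh}
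Let $J\subset\R[x]$ be a homogeneous ideal containing a regular sequence of forms of degrees $\delta_1\ge\cdots\ge\delta_n\ge2$. There is a compressed down-set $Z\subset B$ such that, for each $j$, the homogeneous part of degree $j$ of $\R[x]/J$ has dimension $\#\{a\in Z:|a|=j\}$.
\end{theorem}

\section{Sums of squares at the nonreal solutions}\label{sec:sos}

\begin{prop}\label{prop:crit}
Let $d\ge1$. Suppose that every quotient algebra $R$ of $A$ with $R_d\ne R$ satisfies
\begin{equation}\label{eq:crit}
2\dim R_d-\dim R>r(g).
\end{equation}
Then $d$ is a degree bound for $g$.
\end{prop}

\begin{proof}
Let $r=r(g)$. Grouping the local factors of $A$ at the real and at the nonreal solutions gives $A=A^\re\times K$, with $\dim A^\re=r$. The quotient $A^\re$ violates~\eqref{eq:crit}. Therefore $A_d\to A^\re$ is surjective.

Let $C\subset K$ be the cone of sums of squares of elements of $A_d\cap K$. We claim that $C=K$. Otherwise some nonzero $\Lambda\in K^*$ is nonnegative on $C$. Let $K'$ be the quotient of $K$ by the ideal $\{q:\Lambda(qK)=0\}$. Then $K'\ne0$, and $q\mapsto\Lambda(q^2)$ is a nondegenerate quadratic form on $K'$. The ring $K$ contains a square root of $-1$~\cite[Lemma 3]{HQ}. Multiplication by it changes the sign of the form, so the form has signature zero. It is nonnegative on the image $V$ of $A_d\cap K$, and hence $2\dim V\le\dim K'$. For $R=A^\re\times K'$ we have
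\[
\dim R_d=r+\dim V,\qquad \dim R=r+\dim K'.
\]
Thus $R_d\ne R$ and $2\dim R_d-\dim R\le r$. This contradiction proves the claim.

Now let $p$ be written as in~\eqref{eq:rep}. Replace each $\lambda_i$ with $i>n$, and each polynomial squared in some $\sigma_j$, by a polynomial of degree at most $d$ with the same image in $A^\re$. The class in $A$ of the resulting error lies in $K=C$. We can therefore correct it by adding to $\sigma_0$ squares of polynomials of degree at most $d$. After this, $p-\sum_{i>n}\lambda_ig_i-\sum_j\sigma_jh_j$ lies in $\langle g\rangle$ and has degree at most $\max(\deg p,d+d_g,2d+d_h)$. As in~\cite[Theorem 6]{HQ}, we conclude with (F1).
\end{proof}

\section{Effective degree bounds}\label{sec:bound}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(a)]
Let $g$ be as in Theorem~\ref{thm:up}. Every quotient $R$ of $A$ is the coordinate ring of a set of solutions that is stable under conjugation. If $R_d\ne R$, then $\dim R_d=H(d)$, so $2\dim R_d-\dim R\ge\pi(d)$. Apply Proposition~\ref{prop:crit}.
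\end{proof}

For $Z\subset B$, put $w(Z)=\#\{a\in Z:|a|\le d\}-\#\{a\in Z:|a|>d\}$. The next lemma is proved in Appendix~\ref{app:comb}.

\begin{lemma}\label{l:comb}
Let $\fn/2\le d<\fn$. If a compressed down-set $Z$ contains some $a$ with $|a|>d$, then $w(Z)\ge\rho(d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Let $R=\R[x]/I$ be a quotient of $A$ with $R_d\ne R$. The ideal $J=\langle p^\infty:p\in I\rangle$ contains the regular sequence $g_1^\infty,\ldots,g_n^\infty$. The part of degree $j$ of $\R[x]/J$ is isomorphic to $R_j/R_{j-1}$. So the set $Z$ of Theorem~\ref{thm:egh} contains some $a$ with $|a|>d$, and $2\dim R_d-\dim R=w(Z)\ge\rho(d)$. Apply Proposition~\ref{prop:crit}.
\end{proof}

For radical ideals, a weaker bound holds without Theorem~\ref{thm:egh}.

\begin{prop}\label{prop:rad}
If all complex solutions of $g$ are simple, then $d=\lceil(\fn+r(g))/2\rceil$ is a degree bound.
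\end{prop}

\begin{proof}
Every quotient $R$ is a direct factor, say $A=J\times R$. Suppose that $R_d\ne R$, and let $d'=\fn-1-d$. By (F2), $(A_d+J)^\perp=A_{d'}\cap R\subset R_{d'}$. Hence $\dim R-\dim R_d\le\dim R_{d'}$. The spaces $R_j$ increase strictly until they reach $R$. Therefore
\[
2\dim R_d-\dim R\ge\dim R_d-\dim R_{d'}\ge d-d'>r(g).\qedhere
\]
\end{proof}

\section{Sharpness in the dual approach of moments}\label{sec:sharp}

A linear form $\Lambda$ is \emph{definite} on a subspace $V$ if $\Lambda(q^2)>0$ for all nonzero $q\in V$. A system is \emph{$d$-definite} if some $\Lambda\in A^*$ is definite on $A_d$. By (F3), we can transport $\Lambda$ to nearby systems, preserving definiteness and any given strict inequality $\Lambda(f)<0$. So $d$-definiteness is an open condition. Likewise, failure at order $d$ persists under small perturbations if its witness $\Lambda$ is definite on $A_d$.

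The following construction is carried out in Appendix~\ref{app:con}. The degrees $\delta_i\geq2$ may be in any order.

\begin{prop}\label{prop:con}
For every $d\in\ZZ$ there is a $d$-definite system $g$ with simple solutions, with $r(g)=\pi_+(d)$, and with each $g_i^\infty$ as close to $x_i^{\delta_i}$ as desired.

If $(\fn-1)/2\le d<\fn$, then $g$ can be joined to a system with more real solutions by a path of $d$-definite systems, all of whose solutions have multiplicity at most two.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(b)]
It suffices to find one system with at most $\pi_+(d)$ real solutions that fails with a definite witness. Take $g$ from Proposition~\ref{prop:con}, and let $\Lambda$ be definite on $A_d$. The condition $\Lambda(1)=1$ can always be restored by scaling.

Suppose that $2d<\fn$, so that $r(g)\le1$. If $r(g)=0$, take $f=-1$. If $v$ is the only real solution, perturb $\Lambda$ so that $\Lambda(x_1-v_1)\ne0$. This is possible because $x_1-v_1\ne0$ in $A$ by (F1). Then take $f=\epsilon\pm(x_1-v_1)$, with a suitable sign and small $\epsilon>0$.

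Suppose that $2d\ge\fn$. By (F3), there is a first system $g^*$ on the path with $r(g^*)>r(g)$. It is the limit of systems $g^{(j)}$ with $r(g^{(j)})\le r(g)$. After passing to a subsequence, some real solution $v$ of $g^*$ is the limit of a conjugate pair of nonreal solutions of $g^{(j)}$. Since $v$ has multiplicity at most two, the real solutions of $g^{(j)}$ stay away from $v$.

Choose a nonzero real affine function $\ell$ that vanishes at $v$ and at no other complex solution of $g^*$. Let $\theta>0$ be smaller than $|\ell|$ at all the other solutions. The function $f=(\ell-\theta)/(\ell+\theta)$ equals $-1$ at $v$ and is positive at the other real solutions.

Make a real projective change of coordinates that sends the hyperplane $\ell+\theta=0$ to infinity. This hyperplane contains no solution of $g^*$, nor of $g^{(j)}$ for large $j$. So we obtain systems of the same degrees and with the same numbers of real solutions. The function $f$ becomes affine, and $A_d$ becomes $(\ell+\theta)^{-d}A_d$. Definiteness is preserved by composing linear forms with multiplication by $(\ell+\theta)^{2d}$.

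In the new coordinates, take a definite form for $g^*$ and add a large multiple of the evaluation at $v$. The sum is definite and negative at $f$. Transported to $g^{(j)}$ for large $j$, it is the required witness.
\end{proof}

From now on we write
\[
p_i:=x_i(x_i-1)\cdots(x_i-\delta_i+1).
\]

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
We first construct a failing system of degrees $\delta_1,\ldots,\delta_\kappa$ in $\kappa$ variables. In the two cases of~\eqref{eq:exc}, the number $\pi(d)$ for these degrees is $2d+2-\delta_1$. So Theorem~\ref{thm:gen}(b) gives such a system with at most $\rho(d)$ real solutions. If $\kappa=1$, we take it monic.

Let $d\ge\delta_\kappa$, so that $\kappa\ge2$. Put $y=x_\kappa$ and $s=\sum_{i<\kappa}x_i$, and consider
\begin{equation}\label{eq:small}
p_i+\alpha y^2\quad(i<\kappa),\qquad (y^2-s+\epsilon)\prod_{j=1}^{b-2}(y-\fn-j).
\end{equation}
This system has $\rho(d)+2$ solutions, and the sum of its degrees minus $\kappa$ is $d+1$. For $\alpha=\epsilon=0$ the origin is a double solution. All other solutions are real and simple, and $f=2s+y-\frac12$ is positive at them. These statements remain true for $\epsilon=0$ and a small $\alpha>0$, which we fix, because the origin remains a singular solution.

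The elements vanishing at all solutions form an ideal of dimension one. By (F2), this ideal meets $A_d$ trivially. So a positive combination $\Lambda$ of all the evaluations is definite on $A_d$. A large weight at the origin gives $\Lambda(f)<0$. Near the origin, the first $\kappa-1$ equations give $s=O(\alpha y^2)$, and hence $y^2-s\ge0$ at real points. For small $\epsilon>0$ the double solution therefore becomes a nonreal pair. Then~\eqref{eq:small} fails at order $d$ and has $\rho(d)$ real solutions.

Raise the degree of the last equation to $\delta_\kappa$ by multiplying it by a power of $1+y^2$ and, if $\delta_\kappa-b$ is odd, by $y-M$ with $M$ large. The form $\Lambda$ pulls back to the new quotient ring. The new real solutions satisfy $y=M$ and $p_i=-\alpha M^2$. There is none unless $\delta_1,\ldots,\delta_{\kappa-1}$ are all odd. In that case there is at most one. It is simple and has $x_i=O(M^{2/3})$ for $i<\kappa$, so $f$ is positive at it.

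It remains to add the other variables, one at a time, when $\kappa<n$. In the systems at hand, each $g_i^\infty$ of odd degree is $x_i^{\delta_i}$, and each $g_i^\infty$ of even degree is nonnegative. To add a variable $z$ with degree $\delta$, replace the current equations $g_i$ by
\[
g_i-M^{\delta_i}z,\qquad\text{together with}\qquad z^\delta+z.
\]
This preserves the property of the leading forms. The old system is recovered on $z=0$, so $\Lambda$ pulls back. New real solutions require $\delta$ even and $z=-1$. After rescaling the old variables by $M$, their equations tend to $g_i^\infty+1=0$ as $M\to\infty$. For large $M$ there is thus one new real solution if all previous degrees are odd, and none otherwise. The function $f-M'z$ is positive at it for large $M'$, and $\Lambda(z)=0$.

Raising the degree adds at most one real solution, and none if all degrees are even. Adding the variables adds at most one in total, and none if all degrees have the same parity.
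\end{proof}

\section{Applications to random systems and to SOS over the gradient ideal}\label{sec:app}

In the Kostlan--Shub--Smale model, the coefficients of the $g_i$ are independent centered Gaussian variables whose variances are the multinomial coefficients. The expectation of $r(g)$ is $\sqrt N$~\cite{SS}.

\begin{corollary}\label{cor:rand}
In this model, $\lceil\fn/2\rceil$ is a degree bound with probability at least $1-(\fn+1)/\sqrt N$.
\end{corollary}

\begin{proof}
The middle level of $B$ is the largest of its $\fn+1$ levels, so $\pi(\lceil\fn/2\rceil)\ge N/(\fn+1)$. Apply Markov's inequality and Theorem~\ref{thm:gen}(a).
\end{proof}

Next let $F$ be a polynomial with infimum $F_*>-\infty$ on $\R^n$. The gradient relaxation of~\cite{NDS} is the case $f=F$, $g=\nabla F$, $k=n$, $m=0$. Denote its SOS value at order $d$ by $F_d$. If $\nabla F^\infty$ vanishes in $\CC^n$ only at the origin, then $F_*$ is attained, and for $\deg F\ge4$ the order $n(\deg F-2)$ is exact~\cite[Corollary 4]{HQ}. This order can be halved when there are few real critical points.

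\begin{corollary}\label{cor:grad}
Under these hypotheses, let $n\ge3$ and $D=\deg F\ge4$. Suppose that $F$ has fewer than $2(D-1)^{\lfloor n/2\rfloor}-2$ real critical points, counted with multiplicity. Then $F_d=F_*$ for $d=n(D-2)/2$. The value $F_d$ is attained if the Hessian is positive definite at every global minimizer.
\end{corollary}

\begin{proof}
Here $D$ is even, $\delta_i=D-1$, and $d=\fn/2\ge D-1$. Moreover $\kappa-1=\lfloor n/2\rfloor$ and $b\ge2$. Apply Theorem~\ref{thm:all}(a).
\end{proof}

The condition on the critical points holds, for example, when $F$ is strongly convex.

\section{Conclusion and perspectives}\label{sec:con}

As the number of real solutions grows, the worst-case order moves from $\lceil\fn/2\rceil$ to $\fn$. It does so at very different speeds for generic and for special systems. A generic system of $n$ quadrics needs only the order $n/2+O(\sqrt n)$ as soon as one percent of its solutions are nonreal, by Theorem~\ref{thm:gen} and Chebyshev's inequality. A special system may need the order $n-7$ although at most one percent of its solutions are real, by Corollary~\ref{cor:quad}.

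Three points are left open. For degrees of mixed parity, Theorem~\ref{thm:all} leaves a margin of two real solutions. Unlike~\cite[Theorem 1]{HQ}, our certificates do not limit the number of squares to two. Finally, Corollary~\ref{cor:rand} is only an upper bound, and the typical order for a random system may be smaller.

\appendix

\section{Proof of Lemma~\ref{l:comb}}\label{app:comb}

Let $a^*$ be the $\prec$-largest element of $Z$ with $|a^*|>d$, and let $T=\{a\in B:a\preceq a^*\}$. This is a down-set containing all $a\in Z$ with $|a|>d$. Conversely, let $a\in T$ with $|a|\le d$. Decrease the coordinates of $a^*$, beginning with the first, to obtain a point
\[
a'=(0,\ldots,0,a_i',a^*_{i+1},\ldots,a^*_n)\in Z,\qquad |a'|=|a|.
\]
Suppose that $a\succ a'$. If the last index where they differ exceeds $i$, then $a\succ a^*$. Otherwise $|a|>|a'|$. Both are impossible, so $a\preceq a'$ and $a\in Z$. It follows that $w(Z)\ge w(T)$.

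Let $Q\subset B$ be a product of integer intervals, and let $\mu(Q)$ be the sum of the least and the largest value of $|a|$ on $Q$. By~\cite{BTK}, $Q$ is a disjoint union of coordinatewise increasing chains, along each of which $|a|$ takes consecutive values placed symmetrically about $\mu(Q)/2$. The set $T$ meets each chain in an initial piece. Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
w(T\cap Q)&\ge0&&\text{if }\mu(Q)\le2d+1,\\
w(Q\setminus T)&\le0&&\text{if }\mu(Q)\ge2d+1.
\end{aligned}
\end{equation}

Let $B_j=\{a\in B:a_i=0\text{ for }i>j\}$. Since $\mu(B_j\setminus B_{j-1})\le\fn+1\le2d+1$, we get $w(T)\ge w(T\cap B_\kappa)$.

The set $B_*=\{a\in B_\kappa:a_\kappa<b\}$ is an initial segment for $\prec$, and only its last element has $|a|>d$. Thus $B_*\subset T$ and $w(B_*)=b\,\delta_1\cdots\delta_{\kappa-1}-2$. The set $Q=B_\kappa\setminus B_*$ is empty or has $\mu(Q)=d+1+\delta_\kappa$. If $d\ge\delta_\kappa$, then~\eqref{eq:chain} gives $w(T\cap B_\kappa)\ge w(B_*)$. If $d<\delta_\kappa$, it gives $w(T\cap B_\kappa)\ge w(B_\kappa)$, which equals $2d+2-\delta_1$ in both cases of~\eqref{eq:exc}. \qed

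\section{Proof of Proposition~\ref{prop:con}}\label{app:con}

When one degree is even, the other equations define a grid, and we add the solutions above each grid point two at a time. When all degrees are odd, we glue such a system to one in fewer variables. We use the following elementary fact twice.
\begin{enumerate}
\item[(F4)] Let $q_1,q_2$ be quadratic forms. If $q_1\ge0$ and $q_2$ is positive definite on the kernel of $q_1$, then $Tq_1+q_2$ is positive definite for large $T$.
\end{enumerate}

\subsection{Linear forms on a grid}
Let $\Gamma=\prod_{i<n}\{0,\ldots,\delta_i-1\}$, which is a single point if $n=1$. Let $E=\R[x_1,\ldots,x_{n-1}]/\langle p_1,\ldots,p_{n-1}\rangle$ be the algebra of functions on $\Gamma$. Put
\[
\nu=\sum_{i<n}(\delta_i-1),\qquad s=\sum_{i<n}x_i,\qquad c_l=\#\{v\in\Gamma:s(v)=l\}.
\]
Then $c_l=c_{\nu-l}$ and $\eta(t):=\dim E_t=\sum_{l\le t}c_l$. The iterated finite difference
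\[
\tau(p)=\sum_{v\in\Gamma}(-1)^{s(v)}p(v)\prod_{i<n}\binom{\delta_i-1}{v_i}
\]
vanishes on $E_{\nu-1}$.

Let $t>u$ be integers with $t+u=\nu-1$, so that $\eta(t)+\eta(u)=\#\Gamma$. Denote by $\mathcal P_t$ the set of monic $P\in\R[s]$ of degree $t-u$ with one root in each interval $(i,i+1)$, $u\le i<t$. For $P\in\mathcal P_t$, put $\tau_P(p)=(-1)^t\tau(p/P)$.

\begin{lemma}\label{l:grid}
For $P\in\mathcal P_t$ and $p\in E_t$ we have $\tau_P(p^2)\ge0$. If one root of $P$ takes $\nu+1$ distinct positions in its interval and the others are fixed, then the sum of the resulting forms $\tau_P$ is definite on $E_t$.
\end{lemma}

\begin{proof}
The quadratic form $\tau_P(p^2)$ on $E$ is diagonal and nondegenerate. Its weight at $v$ is negative exactly when $s(v)$ is one of $t+1,t+3,\ldots$ or one of $u-1,u-3,\ldots$. Since $c_{t+1+i}=c_{u-i}$, it has $\eta(u)$ negative weights. The subspace $U=PE_u\subset E_t$ has dimension $\eta(u)$ and is orthogonal to $E_t$. Comparing dimensions gives $U^\perp=E_t$. So $U$ is totally isotropic, of dimension equal to the negative index. Hence the induced form on $E_t/U$ is positive definite.

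Write $P=(s-\gamma)P_1$, where $\gamma$ is the moving root. If the sum of the forms vanishes at $p^2$, then $p/((s-\gamma)P_1)\in E_u$ for $\nu+1$ values of $\gamma$. By Cauchy's determinant, the corresponding functions $1/(s-\gamma)$ span all functions of $s$ on $\Gamma$. For each $l$, the function $q$ equal to $p/P_1$ on $\{s=l\}$ and to zero elsewhere thus lies in $E_u$. As $2u<\nu$, we get $\tau(q^2)=0$. The weights of $\tau$ on $\{s=l\}$ have the same sign, so $q=0$. Hence $p=0$.
\end{proof}

Now write $t-u=L+e$, where $L\ge1$ is odd and $e\ge0$. Put $e'=2\lceil e/2\rceil$. Using half-open intervals of integers, define
\[
\begin{array}{lll}
S=[u,u+L)\cup[t-L,t),& S'=\emptyset&\text{if }e>L,\\[2pt]
S=[u,t),& S'=[u+e',\,u+e'+L-e)&\text{if }e\le L,
\end{array}
\]
and
\begin{equation}\label{eq:psi}
\psi=\prod_{i\in S}\bigl(s-i-\tfrac13\bigr)\prod_{i\in S'}\bigl(s-i-\tfrac23\bigr).
\end{equation}
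This polynomial has degree $2L$, and its roots are simple and not integers.

\begin{lemma}\label{l:pair}
\begin{enumerate}
\item[(a)] The function $\psi$ is negative at exactly $\eta(t)+\eta(t-L)-\#\Gamma$ points of $\Gamma$.
\item[(b)] There is $\Phi\in E^*$, definite on $E_t$, such that $p\mapsto\Phi(-\psi p)$ is definite on $E_{t-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We list the integers at which $\psi$ is negative. If $e>L$, they are the integers from $u+L$ to $t-L=u+e$, together with $u+i$ and $t-i$ for odd $i$ with $0<i<L$. If $e\le L$, they are $u+i$ for odd $i$ with $0<i<e'$, and $t-i$ for odd $i$ with $0<i<2e-e'$. Since $c_{t-i}=c_{u+i+1}$, the number of points is in both cases
\[
c_{u+1}+\cdots+c_{u+e}=\eta(t-L)-\eta(u).
\]

(b) Suppose that $e>L$. For $Q\in\mathcal P_{t-L}$ we have $\psi Q\in\mathcal P_t$. Since $L$ is odd, $\tau_{\psi Q}(-\psi p)=\tau_Q(p)$. Let $\Phi$ be the sum of the $\tau_{\psi Q}$ over $\nu+1$ positions of one root of $Q$, and apply Lemma~\ref{l:grid} twice.

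Suppose that $e\le L$. Then $\psi$ has a root in each $(i,i+1)$ with $u\le i<t$. For small $\epsilon>0$ we can therefore factor
\[
\psi+2\epsilon(1+s^2)^L=P_0Q,\qquad P_0\in\mathcal P_t,\quad\deg Q=L-e.
\]
For $P\in\mathcal P_t$ near $P_0$, the polynomial $\sigma=PQ-\psi-\epsilon$ is positive on $\R$. So it is a sum of squares of polynomials in $s$ of degree at most $L$. Let $q\in E_{t-L}$. Then $\tau(Qq^2)=0$, because $L-e+2(t-L)=\nu-1$. Consequently
\[
\tau_P(-\psi q^2)=\tau_P(\sigma q^2)+\epsilon\,\tau_P(q^2)\ge\epsilon\,\tau_P(q^2).
\]
Let $\Phi$ be the sum of the $\tau_P$ over $\nu+1$ nearby positions of one root of $P_0$, and apply Lemma~\ref{l:grid}.
\end{proof}

\subsection{Some degree is even}\label{ss:even}
Reorder so that $\delta_n=2J$, and put $y=x_n$. Assume first that $e:=2d+1-\fn\ge0$. Define
\[
t_j=d-J+j,\qquad u_j=\nu-1-t_j,\qquad L_j=2j-1,
\]
so that $t_j-u_j=L_j+e$. For $1\le j\le J$, let $\psi_j$ be the corresponding polynomial~\eqref{eq:psi}. The sets $S$ and $S'$ grow with $j$, so $\psi_j$ divides $\psi_{j+1}$. Hence the formulas
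\[
a_0=1,\qquad a_j=\psi_j/a_{j-1}
\]
define polynomials $a_j\in\R[s]$ of degree $2j$ without zeros on $\Gamma$. Put
\begin{equation}\label{eq:G}
G_0=1,\qquad G_j=y^2G_{j-1}+\epsilon_ja_j,
\end{equation}
where $\epsilon_1,\epsilon_2,\ldots>0$ will be chosen successively, as small as we wish. Set $\epsilon_0=1$. The polynomial $G_j$ has total degree $2j$ and is monic of degree $2j$ in $y$. Thus $(p_1,\ldots,p_{n-1},G_j)$ is a system for $j\geq1$, and $A^{(j)}=E[y]/\langle G_j\rangle$ satisfies
\[
A^{(j)}_t=\bigoplus_{0\le i<2j}y^iE_{t-i}.
\]

We prove by induction that the solutions are simple, that $2\dim A^{(j)}_{t_j}-\dim A^{(j)}$ of them are real, and that some linear form is definite on $A^{(j)}_{t_j}$. For $j=0$ the algebra is zero and there is nothing to prove. For $j\ge1$, abbreviate $G=G_{j-1}$, $t=t_j$, $L=L_j$, $a=a_j$ and $\epsilon=\epsilon_j$. Note that $G|_{y=0}=\epsilon_{j-1}a_{j-1}$.

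\emph{Real solutions.} Fix $v\in\Gamma$. For small $\epsilon$, the roots of $G(v,y)$ persist as simple roots of $G_j(v,y)$, real or nonreal as before. Two further simple roots appear near zero, with $y^2\sim-\epsilon a(v)/G(v,0)$. They are real exactly when $\psi_j(v)<0$. By Lemma~\ref{l:pair}(a), the number of real solutions increases by $2\eta(t)+2\eta(t-L)-2\,\#\Gamma$. This is the required increase, since
\[
\dim A^{(j)}_t-\dim A^{(j-1)}_{t-1}=\eta(t)+\eta(t-L).
\]

\emph{Definiteness.} Let $\Lambda'$ be definite on $A^{(j-1)}_{t-1}$, and let $\Phi$ be given by Lemma~\ref{l:pair}(b). The element $y$ is invertible in $A^{(j-1)}$. So we can define on $E[y]$ the form
\[
\Lambda_0(p)=T\,\Phi(p|_{y=0})+\Lambda'(p/y^2).
\]
It vanishes on the multiples of $yG$. Let $V=\bigoplus_{0\le i<L}y^iE_{t-i}\subset E[y]$. The quadratic form $\Phi(p^2|_{y=0})$ on $V$ is nonnegative. Its kernel consists of the products $yq$ with
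\[
q\in\bigoplus_{0\le i<L-1}y^iE_{t-1-i}=A^{(j-1)}_{t-1}.
\]
By (F4), we can fix $T>0$ so that $\Lambda_0$ is definite on $V$.

Define $\Lambda_\epsilon(p)$ as the value of $\Lambda_0$ at the remainder of $p$ on division by $y^2G+\epsilon a$ in $E[y]$. This is a linear form on $A^{(j)}$. For fixed $p$ it is a polynomial in $\epsilon$ with constant term $\Lambda_0(p)$. We have $A^{(j)}_t=V\oplus yG\,E_{t-L}$. For $q\in E_{t-L}$, the remainder of $(yGq)^2$ is $-\epsilon aGq^2$. Therefore
\begin{equation}\label{eq:block}
\Lambda_\epsilon\bigl((yGq)^2\bigr)=\epsilon\,\epsilon_{j-1}T\,\Phi(-a\,a_{j-1}q^2),
\end{equation}
which is positive for $q\ne0$ because $a\,a_{j-1}=\psi_j$. In the above decomposition, the matrix of $p\mapsto\Lambda_\epsilon(p^2)$ is thus
\[
\begin{pmatrix}M_1+O(\epsilon)&O(\epsilon)\\O(\epsilon)&\epsilon M_2\end{pmatrix},
\]
with $M_1$ and $M_2$ positive definite. Its Schur complement is $\epsilon M_2+O(\epsilon^2)$, so it is positive definite for small $\epsilon>0$. This completes the induction.

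For $j=J$ we obtain a $d$-definite system with $\pi(d)=\pi_+(d)$ real solutions. By~\eqref{eq:G}, the form $G_J^\infty$ is as close to $y^{2J}$ as desired.

\emph{The path.} Suppose also that $d<\fn$. In the last step, replace $a$ by $a_J-\lambda a_{J-1}$ with $0\le\lambda\le\lambda_1$. Choose $\lambda_1$ so that $\psi_J-\lambda_1a_{J-1}^2<0$ on $\Gamma$. Since $a_{J-1}E_{t-L}\subset E_t$, this adds a nonnegative term to~\eqref{eq:block}. By compactness, one small $\epsilon_J$ makes all these systems $d$-definite, with multiplicities at most two. At $\lambda=\lambda_1$ the solutions are simple and all $\#\Gamma$ new pairs are real. At $\lambda=0$ fewer pairs are real, because $d-L_J<\nu$ gives $\eta(d-L_J)<\#\Gamma$.

\emph{The case $e<0$.} Here $\pi_+(d)=0$. If $\fn$ is odd, use the system constructed for the order $(\fn-1)/2$. If $\fn$ is even, then $n\ge2$. Apply the construction to the degrees $(\delta_1+1,\delta_2,\ldots,\delta_n)$ and the order $\fn/2$, for which $e=0$. This gives a system without real solutions and a definite form $\Lambda$. Remove the factor $x_1-\delta_1$ from the first equation. The form $p\mapsto\Lambda((x_1-\delta_1)^2p)$ is well defined for the smaller system. It is definite on $A_{\fn/2-1}\supset A_d$, since $x_1-\delta_1$ vanishes at none of the remaining solutions.

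\subsection{All degrees are odd}

\begin{lemma}\label{l:glue}
Let $(g_1,\ldots,g_{n-1},F)$ be $d$-definite and let $(g_1,\ldots,g_{n-1},G)$ be $(d-\deg F)$-definite. If they have no common solution, then $(g_1,\ldots,g_{n-1},FG)$ is $d$-definite.
\end{lemma}

\begin{proof}
The three algebras satisfy $A=A^F\times A^G$, and $F$ is invertible in $A^G$. Let $\Lambda_F$ and $\Lambda_G$ be the given forms. Suppose that $p\in A_d$ is nonzero and vanishes in $A^F$. By (F1), $p=Fq$ with $\deg q\le d-\deg F$, and $q\ne0$ in $A^G$. Hence $\Lambda_G(p^2/F^2)>0$. By (F4), the form $p\mapsto T\Lambda_F(p)+\Lambda_G(p/F^2)$ is definite on $A_d$ for large $T$.
\end{proof}

We argue by induction on $n$. The empty system in no variables has one real solution and is $d$-definite for every $d$. Let $n\ge1$, and note that $\fn$ is even. Write $y=x_n$ and $x'=(x_1,\ldots,x_{n-1})$. Let $\pi'$ and $\pi''$ be the functions $\pi$ for the degrees $(\delta_1,\ldots,\delta_{n-1},\delta_n-1)$ and $(\delta_1,\ldots,\delta_{n-1})$. Put
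\[
(d',d'')=\begin{cases}(d-1,\ d)&\text{if }2d\ge\fn,\\ (d,\ d-\delta_n+1)&\text{if }2d<\fn.\end{cases}
\]
Then
\begin{equation}\label{eq:add}
\pi_+(d)=\pi'_+(d')+\pi''_+(d'').
\end{equation}
Indeed, in the first case $\pi'(d')$ and $\pi''(d'')$ are nonnegative, and splitting $B$ according to whether $a_n=0$ gives $\pi(d)=\pi'(d-1)+\pi''(d)$. In the second case the identity reads $1=0+1$.

Let $(p_1,\ldots,p_{n-1},G)$ be the $d'$-definite system of Section~\ref{ss:even} with $\deg G=\delta_n-1$. If $\fn/2\le d<\fn$, it comes with a path along which only $G$ varies. Let $g''$ be a $d''$-definite system in the variables $x'$ given by the induction hypothesis. Its leading forms are as close to the $x_i^{\delta_i}$ as we wish. After replacing $g_i''$ by $\theta^{\delta_i}g_i''(x'/\theta)$ with small $\theta>0$, the same is true of the polynomials $g_i''$ themselves. So
\[
g_i:=p_i-x_i^{\delta_i}+y^{\delta_i}g_i''(x'/y)\qquad(i<n)
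\]
is an arbitrarily small perturbation of $p_i$. We may thus assume that $(g_1,\ldots,g_{n-1},G)$ is $d'$-definite and has simple solutions, of which $\pi'_+(d')$ are real. By compactness, we may also assume that the path keeps its properties.

On the hyperplane $y=M$, substitute $x'=Mz$. Then
\[
M^{-\delta_i}g_i(Mz,M)=g_i''(z)+O(1/M).
\]
For large $M$, the system $(g_1,\ldots,g_{n-1},y-M)$ is therefore $d''$-definite and has simple solutions, of which $\pi''_+(d'')$ are real. It shares no solution with $(g_1,\ldots,g_{n-1},G)$ or with any system on the path, since their solutions stay bounded.

Put $g_n=(y-M)G$. Apply Lemma~\ref{l:glue}, with $y-M$ as the first factor if $2d\ge\fn$ and as the second factor otherwise. It shows that $g$ is $d$-definite, and so are the systems obtained by letting $G$ run through the path. The solutions on $y=M$ are simple and do not move along the path. By~\eqref{eq:add}, $r(g)=\pi_+(d)$. Finally, the leading forms $y^{\delta_i}g_i''(x'/y)$ and $yG^\infty$ are as close to the pure powers as desired. \qed

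\end{document}
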